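# Optimal feedback in a strongly asymmetric collective flashing ratchet

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the largest current obtainable from $N$ Brownian particles by switching one sawtooth potential on and off, with full knowledge of their positions. The asymmetry of the sawtooth is fixed and assumed sufficiently strong. We prove that no open-loop protocol, at any barrier height, exceeds the high-barrier limit of periodic flashing. When the height is also optimized, the feedback problem reduces to an optimal stopping problem for free particles, up to an error $N^{-2/3+o(1)}$. For barriers much higher than $N^{4/7}kT$, optimal feedback exceeds the best open-loop current by an amount asymptotic to a constant times $N^{-4/7}$. We identify the constant and construct protocols that attain it.

---

Brownian ratchets turn unbiased driving into directed motion, and they serve as models for molecular motors and for transport devices [1]. In the flashing ratchet [2], the driving consists of switching an asymmetric periodic potential on and off.

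Cao, Dinis and Parrondo [3] asked what can be gained when a single switch acts on $N$ particles and is operated by someone who sees them. They found that maximizing the instantaneous velocity is optimal for one particle but loses to a clock for large ensembles. They left open the optimal protocol for $N>1$.

Threshold rules [4] recover the periodic current at large $N$, and rules based on displacements help for a few particles [5]. Feito and Cao [6] argued that feedback is useless at $N=\infty$ and listed the intermediate case as unsolved. Roca, Villaluenga and Dinis [7] wrote down the Bellman recursion and solved it numerically for $N=2$. Open-loop modulation has been studied variationally [8], but we know of no proof that periodic on–off switching is the best open-loop protocol. Convergence rates are known in mean-field control, including $N^{-1/2}$ and $N^{-1}$ [9], but for finite horizons and a separate control on each particle.

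In this Letter we solve the problem to leading order in the feedback gain, for sufficiently asymmetric sawtooth potentials with high barriers.

The mechanism is simple. A strong flash collects the particles at the minima, and the controller must then decide when to flash again. Moving the flash a time $\delta$ away from its best open-loop position costs a current of order $\delta^2$. During that time about $N\sqrt\delta$ particles cross the maxima, so the controller can exploit a fluctuation of order $N^{-1/2}\delta^{1/4}$. The two effects balance at $\delta\sim N^{-2/7}$, which gives a gain $N^{-4/7}$.

The exponent $1/4$ for the current of independent particles is classical [10], and so is the balance of noise against a parabola [11]. Most of our work goes into proving that no other use of the switch does better, including incomplete flashes and arbitrarily fast switching.

Consider the sawtooth of Ref. [3], with period $L$ and height $V_0$, rising over a length $aL$. We use units $aL=1$, $D=1$ and $kT=1$, so that $L=1/a$. Put $\varepsilon=1/(L-1)$. The potential is $V_0U(x)$, where $U$ has period $L$, $U(0)=0$, and $F=-U'$ equals $-1$ on the *steep side* $(0,1)$ and $\varepsilon$ on $[1,L]$. The Langevin equations are

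$$dx_i=F(x_i)\,dA+dB_i,\qquad A(t)=V_0\int_0^t\alpha(t')\,dt'. \tag{1}$$

The $B_i$ are independent Brownian motions of variance $2t$. We call $A$ the *impulse*.

A protocol is any progressively measurable $\alpha(t)\in[0,1]$, with an adapted solution of (1), in a filtration for which $(B_i)$ is a Brownian motion. Memory, randomization and intermediate amplitudes are thus allowed. An overbar denotes the average over particles. The current, in wells per unit time, is $J=\limsup_{t\to\infty}\mathbb E\,\overline{x(t)}/(Lt)$. Its supremum over protocols is $J_N(V_0)$.

Two classes of protocols play a special role:

- *Open-loop switching:* $\alpha$ is independent of the noise. The current then does not depend on $N$.
- *Switching by a stopping rule:* the potential is switched off and the displacements are measured at finitely many prescribed times in $[1/4,1/2]$. At one of these times, $T$, chosen from the measurements so far, it is switched on for a time $2/(\varepsilon^2V_0)$. The cycle is then repeated.

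Let $g(x)=\lfloor (x-1)/L\rfloor+1$ be the index of the well containing $x$, and define

$$R(t)=\overline{g(B(t))},\quad G(t)=\mathbb ER(t),\quad J_*=\max_{t>0}\frac{G(t)}t,\quad J_N^{\rm stop}=\sup_T\frac{\mathbb ER(T)}{\mathbb ET}. \tag{2}$$

Here $T$ runs over stopping times with finitely many values in $[1/4,1/2]$. By backward induction and the Markov property, enlarging the filtration of $(B_i)$ does not change this supremum. We write $p_t$ for the density of $B_i(t)$, $\pi_t$ for its $L$-periodization, and $P_t$ for the heat semigroup.

As $L\to\infty$, $G$ converges to $G_\infty(t)=\mathbb P(B_1(t)>1)$, locally uniformly with all derivatives, and $0\le G\le G_\infty$. The derivative $G_\infty'\propto t^{-3/2}e^{-1/(4t)}$ increases up to $t=1/6$ and then decreases. Hence $G_\infty(t)/t$ has a single maximum, $0.331\ldots$, at $t\approx0.353$.

For large $L$, therefore, $J_*>0.3$, the maximum in (2) is attained at a single point $\tau\in(1/4,1/2)$, and $G''<0$ on $[1/4,1/2]$. On any fixed compact interval of positive times we also have, uniformly in large $L$,

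$$G'(t)\ge c,\qquad \pi_t'(z)\le-c\quad(1/2\le z\le 3/2). \tag{3}$$

Set $\rho=\pi_\tau(1)$ and $\beta=-G''(\tau)/2$. Their limits as $a\to0$ are approximately $0.234$ and $0.372$.

Finally, let $\mathcal W$ be space-time white noise on $\mathbb R^2$, put $p_t=0$ for $t\le0$, and define

$$H(u)=\iint[p_{u-u'}(x)-p_{-u'}(x)]\,\mathcal W(du',dx),\qquad \kappa=\sup_T\mathbb E[H(T)-T^2]. \tag{4}$$

The supremum is over bounded real-valued stopping times of the time filtration of $\mathcal W$. The process $H$ is a fractional Brownian motion with $\mathbb E[H(u)-H(u')]^2=\sqrt{|u-u'|/\pi}$. The number $\kappa$ depends on no parameter of the ratchet.

**Theorem.** *We have $0<\kappa<\infty$. There is $a_0>0$ such that the following holds for every fixed $a\in(0,a_0)$.*

*(i) For every $V_0$, every open-loop protocol has $J\le J_*$. The periodic protocol $T\equiv\tau$ has $J\ge J_*-O(1/V_0)$.*

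*(ii) For every $\eta>0$,*

$$J_N^{\rm stop}\le\sup_{V_0}J_N(V_0)\le J_N^{\rm stop}+O(N^{-2/3+\eta}). \tag{5}$$

*(iii) If $N\to\infty$ and $V_0/N^{4/7}\to\infty$, then*

$$J_N(V_0)=J_*+\frac{\kappa+o(1)}{\tau\beta^{1/7}}\left(\frac{2\rho}{N}\right)^{4/7}. \tag{6}$$

*Switching by stopping rules attains (6).*

We first solve the stopping problem. Put $\delta_N=(2\rho/(\beta^2N))^{2/7}$ and $e_N=\beta\delta_N^2$. The gain in (6) is $(\kappa+o(1))e_N/\tau$.

**Lemma 1.** *We have $0<\kappa<\infty$ and $J_N^{\rm stop}=J_*+(\kappa+o(1))e_N/\tau$. Any fixed fraction less than one of this gain is reached with a number of measurement times independent of $N$.*

*Proof.* Fix $\lambda\in\mathbb R$, write $t=\tau+u\delta_N$, and set $H_N(u)=[(R-G)(t)-(R-G)(\tau)]/e_N$. Then

$$R(t)-(J_*+\lambda e_N)t=(R-G)(\tau)+e_N[H_N(u)-\phi_N(u)-\lambda\tau].$$

Here $\phi_N\to u^2$ locally in $C^2$, and $\phi_N''\ge c$ for $t\in[1/4,1/2]$. The first term on the right has mean zero. It suffices to show that the optimal stopping value of $H_N-\phi_N$ tends to $\kappa$.

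All absolute moments of $g(B_i(t))-g(B_i(t'))$ are $O(|t-t'|^{1/2})$. For $|t-t'|\ge N^{-3/2}$, Rosenthal's inequality gives

$$\mathbb E|H_N(u)-H_N(u')|^{16}\le C|u-u'|^4 .$$

The largest oscillation of $R$ over a time $N^{-3/2}$ has mean $O(N^{-3/4+\eta})=o(e_N)$. So we may interpolate $H_N$ linearly at that scale and apply Kolmogorov's chaining bound.

Projecting a stopping time onto $[-M,M]$ then loses at most

$$\sum_\pm\mathbb E\sup_{x\ge0}\big[\,|H_N(\pm(M+x))-H_N(\pm M)|-cMx\,\big]\le CM^{-1/3}+o(1).$$

Rounding it up to a fine grid also loses arbitrarily little, uniformly for large $N$. The same bounds apply to $H$, and they show that $\kappa<\infty$. We may therefore fix a finite grid $u_1<\dots<u_m$, with corresponding times $\tau_k$.

Following an idea of Aldous [12], we track the vectors of predictions

$$\Pi_j(k)=\mathbb E[H_N(u_k)-H_N(u_1)\mid\mathcal F_{\tau_j}],\qquad 1\le k\le m.$$

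By Itô's formula, for $k>j$,

$$\Pi_{j+1}(k)-\Pi_j(k)=\frac1{Ne_N}\sum_i\int_{\tau_j}^{\tau_{j+1}}\pi_{\tau_k-t}(B_i(t)-1)\,dB_i(t).$$

Given $\mathcal F_{\tau_j}$, the summands are independent and centered. The conditional covariance is itself a sum of independent terms, with variance $O(1/(N\sqrt{\delta_N}))\to0$. The sum of the fourth moments has the same order.

Rescale time by $\delta_N$ and space by $\sqrt{\delta_N}$, and use $2\rho\sqrt{\delta_N}=Ne_N^2$. The mean covariance converges to $\int_{u_j}^{u_{j+1}}\!\int p_{u_k-u}\,p_{u_l-u}\,dx\,du$. Hence the conditional law of the increment converges, in mean Wasserstein-1 distance, to that of the corresponding Gaussian increment $\Xi_{j+1}$ for (4).

The same computation, with kernel $\pi_{\tau_k-t}-\pi_{\tau_1-t}$ on $[0,\tau_1]$, gives convergence of $\Pi_1$. The Bellman functions of the Gaussian problem are

$$\mathcal V_m(\Pi)=\Pi(m)-u_m^2,\qquad \mathcal V_j(\Pi)=\max\{\Pi(j)-u_j^2,\ \mathbb E\,\mathcal V_{j+1}(\Pi+\Xi_{j+1})\}.$$

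They are Lipschitz, so backward induction proves convergence of the values.

On the grid $\{0,1\}$ the Gaussian value is $\mathbb E(X-1)_+$, where $X=\mathbb E[H(1)\mid\mathcal F_0]$ is a nondegenerate Gaussian variable. Thus $\kappa>0$. ∎

Next we check that a finite barrier can realize these currents.

**Lemma 2.** *For $V_0\ge1$, switching by a stopping rule $T$ with $m$ values gives $J\ge\mathbb ER(T)/\mathbb ET-C_am/V_0$.*

*Proof.* The function $\chi=\cosh(V_0U/2)$ is $C^1$ at the minima and has concave kinks at the maxima. With the potential on, the Itô–Tanaka formula gives

$$\frac{d}{dt}\mathbb E\chi\le\frac{V_0^2}2-\frac{\varepsilon^2V_0^2}4\,\mathbb E\chi.$$

After a flash, therefore, $\mathbb E\chi\le1+2/\varepsilon^2$, whatever the initial state. The displacement $x$ of a particle from the nearest minimum then satisfies $\mathbb E|x|\le C_a/V_0$.

Let $\psi(x)=\int_0^xe^{V_0U}\big/\int_0^Le^{V_0U}$. While the potential is on, $\psi(x_i)$ is a martingale. Moreover $\psi(x+L)=\psi(x)+1$, $|\psi(x)|\le C_a|x|$, and $\int_0^L|\psi-g|\le C_a/V_0$.

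At each of the $m$ measurement times, $B_i$ has a bounded density modulo $L$. Summing the errors over these times,

$$\mathbb E[\psi(x+B_i(T))-\psi(x)]\ge\mathbb Eg(B_i(T))-C_am/V_0 .$$

The durations of the cycles are independent and identically distributed, with mean $\mathbb ET+2/(\varepsilon^2V_0)$. The claim follows by summing over cycles. ∎

It remains to prove the upper bound in (5). Together with Lemmas 1 and 2, it gives (ii) and (iii). It also gives (i), by letting $N\to\infty$ for a fixed open-loop protocol.

Fix an arbitrary protocol. We shall move particles to the right at certain stopping times and continue with the same $A$ and $B_i$. This produces a system that dominates the original one. To construct it, approximate $F$ from above by Lipschitz forces that differ from it only near the kinks. The solutions decrease to an adapted process that dominates every solution started below it. This process spends zero time at the kinks, so it solves (1).

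We use small constants

$$t_1,\quad s,\quad v,\quad c_0,\quad t_0,\quad\theta,\quad\varepsilon,$$

each chosen small in terms of those before it. The last choice defines $a_0$. Put $d_0=v/3$. The letters $c,C$ denote positive constants depending at most on $t_1$ and $s$. A subscript $v$ or $\theta$ allows dependence on the list up to that constant. None of them depends on $\varepsilon$, $N$ or $V_0$.

Let $q(t)$ be the fraction of particles on the open steep sides. Call a time *drained* if $q(t)\le\theta$. We divide the evolution into cycles, measuring $t$, $A$ and $B_i$ from the start of each one. After subtracting multiples of $L$, every cycle starts in one of two kinds of state:

- (I) All particles are at $0$.
- (II) All particles are in $[-1,1-d_0]$, $q\le\theta$, and at least $c_0N$ particles are at $-1$.

Let $T_1=0$ in case (I). In case (II), let $T_1$ be the first drained time with $A\ge1$. Call the cycle *regular* if $T_1\le t_0$.

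Let $\omega_i(t)$ be the 4-variation of $B_i$ on $[0,t]$, so that $\omega_i^4$ is the supremum of $\sum|\Delta B_i|^4$ over partitions. If the cycle is regular and $\omega_*=\max_i\omega_i(T_1)\le1$, then at time $T_1$ we *trim* the state, replacing each $x_i$ by $\max(x_i,-\omega_*)$. This does not increase $q$.

The cycle ends at $T$, the first drained time in $[t_0,12]$, or at $T=12$ if there is none. Call the cycle *productive* if it is regular, $t_1<T<12$, and some particle visits a maximum during $[t_1,T]$.

At the end of a productive cycle we move the particles in $[1-d_0,1)$ to $L$, and those in $[1,L-1]$ to $L-1$ (modulo $L$), provided that this gives a state (II). In every other case, and before the first cycle, we move all particles to the nearest minimum on their right. The *gain* $\Gamma$ of the cycle is the value of $\overline{g(x)}$ after these moves.

Put $h=N^{-2/3}$. The letter $\ell$ denotes a factor $N^\eta$, where $\eta>0$ is as small as we please and may be multiplied by an absolute constant from line to line. We take $N$ large in terms of $a$ and $\eta$.

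The estimates below hold outside an event of probability $O(N^{-k})$ for every $k$. This probability is conditional on the past at the start of the cycle, and the bound is uniform in the protocol and in $V_0$. We use two standard tools: Rosenthal's inequality, and the bound $\sup_{[0,t]}|\mathcal M|\le\ell(\langle\mathcal M\rangle_t+N^{-10})^{1/2}$ for continuous martingales with polynomially bounded quadratic variation. Polynomial nets make the estimates simultaneous in time and space, so they may be used at arbitrary random times.

The Brownian 4-variation has all moments [13]. Thus, for $t\le12$,

$$\max_i\omega_i(t)\le\ell\sqrt{t+h},\qquad\overline{\omega(t)^4}\le C(t+h)^2, \tag{7}$$

with $C$ absolute. Each $B_i$ oscillates by at most $\ell\sqrt r$ over any time $r\ge h$. For $t,t'\in[t_0,12]$, we have $|R-G|\le\ell N^{-1/2}$ and

$$|(R-G)(t)-(R-G)(t')|\le\ell N^{-1/2}(|t-t'|+h)^{1/4}. \tag{8}$$

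We shall often use Young's inequality in the following form, valid for any fixed $\delta>0$:

$$\ell N^{-1/2}(x+h)^{1/4}\le\delta x+\ell h\qquad(x\ge0). \tag{9}$$

**Proposition.** *Outside the exceptional event,*

$$\Gamma\le\max\{R(T)+\ell h,\ J_*T-c_\theta\}. \tag{10}$$

Let us see why this suffices. Set $\Lambda(t)=R(t)-J_N^{\rm stop}t$, and recall that $J_*\le J_N^{\rm stop}\to J_*$. Let $T'$ be the projection of $T$ onto $[\tau-\delta,\tau+\delta]$, rounded up to a grid of mesh $h$. It is a stopping time.

For small fixed $\delta$ we have $\Lambda(T')\ge-c_\theta$. The projection also increases $G(t)-J_N^{\rm stop}t$ by at least a constant times the distance moved. By (8)–(10),

$$\Gamma-J_N^{\rm stop}T\le\Lambda(T')+\ell h .$$

Now $\mathbb E\Lambda(T')\le0$ by (2). The exceptional event contributes negligibly, by Cauchy–Schwarz and (11) below. Since $T\ge t_0$, we obtain $\mathbb E\Gamma\le(J_N^{\rm stop}+\ell h)\mathbb ET$. Sum this over the cycles that begin before time $t$ and let $t\to\infty$. The result is (5).

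We start the proof of the Proposition with two rough bounds. A particle can climb a whole steep side only while its noise rises by at least $1$. Hence

$$g(x_i(t))\le\mathbf 1_{\{x_i(0)>0\}}+\omega_i(t)^4. \tag{11}$$

Let $t_*$ be the last drained time in $[0,t_0]$, so that $q>\theta$ on $(t_*,T)$. Take a periodic function $\varphi$ with $\varphi'=1$ on $[0,1]$, $|\varphi'|\le1$, and $\varphi,\varphi''$ bounded by absolute constants. On $(t_*,T)$ we have $\overline{F\varphi'}\le\varepsilon-\theta\le-\theta/2$. Itô's formula for $\overline{\varphi(x)}$ gives

$$A(T)-A(t_*)\le K:=C/\theta. \tag{12}$$

These bounds settle the three kinds of cycle that are not productive.

- If $T=12$, then $x_i(T)\le x_i(t_*)+\omega_i(12)+\varepsilon K$. By (7) and (11), $\Gamma\le2+\theta+Ct_0^2+C/L\le3$, whereas $12J_*>3.6$.
- Suppose $T<12$, and either $T\le t_1$ or no maximum is visited during $[t_1,T]$. With $t=\min(T,t_1)$, we get $\Gamma\le2\theta+C(t+h)^2\le0.2\,t\le J_*T-0.1\,t_0$. Here $C$ is absolute.
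- Suppose $t_1<T<12$ and the cycle is not regular. It starts in (II) and has $A(t_*)<1$, so $x_i(T)\le x_i(0)+B_i(T)+\varepsilon(K+1)$. The function $P_Tg$ is increasing, with slope at most $C$ everywhere and at least $c$ on $[-1,0]$. The law of large numbers gives $\Gamma\le G(T)-cc_0+C(\theta+\varepsilon K)\le J_*T-c_\theta$.

For regular cycles we first look near the minima. The next lemma shows that the time before $t_*$ is essentially wasted.

**Lemma 3.** *In a regular cycle, every particle with $\omega_i(t_*)<d_0$ has $x_i(t_*)<d_0$, and*

$$\min\{1,\max_i|x_i(t_*)-B_i(t_*)|\}\le\ell\sqrt{t_*+h}. \tag{13}$$

*Moreover, for all nondecreasing $u$ with $u(x+L)=u(x)+1$ and $|u'|,|u''|\le C$,*

$$\overline{u(x(t_*))}\le u(0)+(C\sqrt\theta+C_vt_0)\,t_*+\ell h. \tag{14}$$

*Proof.* Let $y_i$ have the same start, noise, impulse and trimming as $x_i$, but with force $-1$ on $(0,\infty)$ and $\varepsilon$ on $(-\infty,0]$. Then $-1-\omega_i\le y_i\le1-d_0+\omega_i$. The force is monotone, so uniqueness gives $x_i=y_i$ as long as $\omega_i<d_0$.

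For $t\ge T_1$ we have $y_i(t)\le\omega_i(t)$. Indeed, either $y_i$ has visited $(-\infty,0]$, or it has stayed positive and has received an impulse of at least $1$. This proves the first claim. If all $\omega_i(t_*)<d_0$, the trimming took place and $|x_i(t_*)|\le2\max_j\omega_j(t_*)$, which gives (13). Otherwise (13) follows directly from (7).

We now compare the two tails of the $y_i$. Let $\Theta$ be a smooth nondecreasing step with $\Theta=0$ on $(-\infty,-h]$, $\Theta(x)+\Theta(-x)=1$ and $\Theta'\le C/h$. For $z\ge0$ put

$$\mu_\pm(z)=\overline{\Theta(\pm(y-h)-z)},\qquad \mathcal D=\mu_+-\mu_-,\qquad Q=\int_0^\infty\max(\mathcal D,0)^2\,dz.$$

Initially $Q=0$, in both (I) and (II). Trimming leaves $Q$ unchanged: it does not affect $\mu_\pm(z)$ for $z\le\omega_*$, and $\mu_+(z)=0$ for larger $z$.

The particles contributing to $\partial_z\mu_+$ feel the force $-1$, and every particle feels a force of at most $1$. Hence

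$$d\mathcal D\le\partial_z^2\mathcal D\,dt+\partial_z\mathcal D\,dA+\text{martingale},\qquad\partial_z\mathcal D(0)=0 .$$

Multiply by $\max(\mathcal D,0)$ and integrate by parts. Both drift terms are nonpositive. Since $\int\Theta'^2\le C/h$,

$$dQ\le\frac{C}{Nh}\,dt+d\mathcal M,\qquad d\langle\mathcal M\rangle\le\frac{CQ}{Nh}\,dt .$$

The martingale bound now gives $Q(t)\le\ell(t+h)/(Nh)$.

The functions $\mu_\pm$ are the right and left tails of a distribution obtained by moving each $y_i$ to the left by at most $2h$. Therefore, at time $t_*$,

$$\begin{aligned}\overline{u(y)}-u(0)&\le Ch+\int_0^\infty[u'(z)-u'(-z)]\mu_+\,dz+\int_0^\infty u'(-z)\mathcal D\,dz\\&\le Ch+C\,\overline{y_+^2}+C\big(Q\max_i\omega_i\big)^{1/2}.\end{aligned}$$

The last term is at most $\ell h^{1/4}(t_*+h)^{3/4}\le t_0t_*+\ell h$. As $t_*$ is drained, the fraction of positive $y_i$ is at most $\theta+C_vt_0^2$. By Cauchy–Schwarz and (7), $\overline{y_+^2}\le(C\sqrt\theta+C_vt_0)(t_*+h)$.

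Finally, (11) gives $u(x_i)-u(y_i)\le C_v\omega_i^4$ for the particles with $\omega_i\ge d_0$. These contribute at most $C_vt_0(t_*+h)$. ∎

Near the maxima we must separate the thermal noise from the action of the controller. Let $\gamma$ be the staircase $\lfloor x/L\rfloor+1$, mollified over $[-h,h]$. Define

$$n(t,z)=\overline{\gamma'(x-z)},\qquad j(t,z)=\overline{F(x)\gamma'(x-z)},$$

$$Z(t,z)=\frac1N\sum_i\int_0^t(P_{t-t'}\gamma')(x_i(t')-z)\,dB_i(t'),\qquad S=\overline{\gamma(x-z)}-Z .$$

For $t>t_*$, the function $S$ satisfies, path by path,

$$\partial_tS=\partial_z^2S+j\dot A,\qquad\partial_zS=-n-\partial_zZ. \tag{15}$$

We have $j\le\varepsilon n$ everywhere, and $j=-n$ for $z\in[h,1-h]$.

**Lemma 4.** *In a regular cycle, let $t\in[t_1,T]$, $I=A(t)-A(t_*)$ and $e=\ell N^{-1/2}(I+\sqrt{t_*+h})^{1/2}$. Then $|Z(t,1)-(R-G)(t)|\le e$. Moreover, $|Z(t',z)-Z(t',z')|\le e$ whenever $t'\in[t_1/2,t]$ and $|z-z'|\le3(h+I)$.*

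*Proof.* Define $Z^0$ like $Z$, with $B_i$ in place of $x_i$. It is the centered average of the independent variables $\gamma(B_i-z)$, so it satisfies both bounds by Rosenthal's inequality. It remains to bound $Z-Z^0$.

Put $d=\ell(I+\sqrt{t_*+h})$. By (13), either $d\ge1$ or $|x_i-B_i|\le d$ on $[t_*,t]$. At lag $r$, put $\lambda=\sqrt r+h$. The kernel $P_r\gamma'$ has height $O(\lambda^{-1})$ and slope $O(\lambda^{-2})$, and it is negligible at distances greater than $\ell\lambda$ from $L\mathbb Z$.

After time $t_1/4$, the fraction of the $B_i$ within $\ell\lambda+d$ of $z$, modulo $L$, is at most $\ell(\lambda+d)$. The particle average of the squared integrand of $Z-Z^0$ is then at most

$$\ell(\lambda+d)\lambda^{-2}\min(1,d^2/\lambda^2)\le2\ell d/\lambda^2 .$$

This final bound is immediate if $d\ge1$. Before time $t_1/4$ the lag is at least $t_1/4$. There the squared integrand is at most $C$ up to time $t_*$, and at most $Cd$ afterwards.

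Since $\int\lambda^{-2}dr=O(\log N)$, the quadratic variation is at most $\ell d/N$. Thus $|Z-Z^0|\le e$. ∎

The central estimate compares the controlled system with the free one. It is proved by following a level of the staircase backwards in time, as in Siegmund's duality [14]. The asymmetry of the sawtooth leaves some freedom in the velocity of this level. We use that freedom to smear the level out, which tames the noise.

**Lemma 5.** *In the setting of Lemma 4, put $\hat A(r)=A(t)-A(t-r)$. There is $\Delta=\Delta(t)\ge0$ such that*

$$\overline{g\big(x(t)+v\min\{\hat A(s),1\}\big)}\le R(t)-c_\theta\Delta+\ell\sqrt{I/N}+\ell h, \tag{16}$$

$$I\le\hat A(r)+C_\theta\Delta/\sqrt r\qquad\text{for }0<r\le s,\ r\ge\Delta. \tag{17}$$

*Proof.* Freeze the realization of the particle system. Let $I_1$ and $I_2$ be the increments of $\hat A$ over $[s,2s]$ and $[2s,3s]$. Put $r_1=s$ if $I_1\le I_2$, and $r_1=2s$ otherwise. Let $r_2=r_1+s$ and $r_3=t-t_*$. The increment of $\hat A$ over $[r_1,r_2]$ is $I_b=\min(I_1,I_2)$. Denote its increment over $[r_2,r_3]$ by $I_f$.

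Take an auxiliary Brownian motion $b$ of variance $2r$, and an independent variable $\zeta$ with a fixed smooth density supported in $[1,2]$. Write $\mathsf E,\mathsf P$ for expectation and probability over these alone. Let

$$dY=db-\tfrac12\operatorname{sgn}(Y)\mathbf 1_{\{r<\nu\}}\,d\hat A,\qquad Y_0=0,$$

where $\nu$ is the smaller of $r_1$ and the first time that $|Y|=1/2$. The law of $Y$ is symmetric. Define

$$W=\int_0^{r_1}\mathsf E[\,|Y_r|;\,r<\nu]\,d\hat A(r),\qquad\Delta=W+I_f .$$

*Step 1: $\Delta$ controls the impulse.* Itô's formula gives $\mathsf EY_{r\wedge\nu}^4\le12r^2$, and hence $\mathsf P(\nu\le r)\le192r^2$ for $r<r_1$. It also gives $\mathsf EY_{r\wedge\nu}^2\ge2\mathsf E(r\wedge\nu)-W$.

As $s$ is small, it follows that $\mathsf E[Y_r^2;r<\nu]\ge r/2$ for $W\le r<r_1$. By Hölder's inequality, $\mathsf E[|Y_r|;r<\nu]\ge c\sqrt r$ in that range. Thus

$$\int_{W\wedge r_1}^{r_1}\sqrt r\,d\hat A(r)\le CW. \tag{18}$$

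If $r_1=s$, then $I_b\le I_2\le I_f$. If $r_1=2s$, then $I_b\le I_1\le C_\theta W$, by (18) when $W\le s$ and by (12) otherwise. In both cases $I_b\le C_\theta\Delta$. Together with (18), this proves (17). We also obtain

$$\mathsf E\min\{\hat A(r_1)-\hat A(\nu),1\}\le\mathsf P(\nu<W\wedge r_1)+\int_{W\wedge r_1}^{r_1}\mathsf P(\nu<r)\,d\hat A\le CW. \tag{19}$$

*Step 2: the backward level.* Define a width and a level by

$$w(r)=h+v\min\{\hat A(r_1)-\hat A(r\wedge\nu),1\}+\varepsilon[\hat A(r\wedge r_2)-\hat A(r\wedge\nu)],$$

$$\xi_r=1-h-\zeta w(r)+Y_r .$$

Then $d\xi=db+k\,d\hat A$, where

$$k=\begin{cases}-\tfrac12\operatorname{sgn}Y+\zeta v\,\mathbf 1_{\{\hat A(r_1)-\hat A(r)<1\}},&r<\nu,\\-\zeta\varepsilon,&\nu<r<r_2,\\0,&r>r_2.\end{cases}$$

Put $\Phi(r)=\mathsf ES(t-r,\xi_r)$. By (15),

$$d\Phi=-\mathsf E[\,j+kn+k\,\partial_zZ\,]\,d\hat A .$$

For $r<r_2$ we have $j+kn\le0$. Indeed, if $r<\nu$ and $Y_r<0$, then $\xi_r\in[h,1-h]$, so $j=-n$, while $k\le1$. In the other cases $k\le-\varepsilon$ and $j\le\varepsilon n$. The times at which $Y_r=0$ have measure zero.

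In the noise term we integrate by parts in $\zeta$. Since $w\le h+I$, Lemma 4 bounds the $\zeta$-average of $k\,\partial_zZ$ by $Ce/w$ before $\nu$, and by $C\varepsilon e/w$ afterwards. By the definition of $w$, the integral of these bounds against $d\hat A$ is at most $C_\theta e\log N$.

For $r_2<r<r_3$, the level $\xi_r$ contains an independent Gaussian term whose variance lies between $2s$ and $24$. The rest of $\xi_r$ lies in $[-3,3]$ with probability at least $1/2$. Hence $\mathsf E\gamma'(x-\xi_r)$ is at most $C$ everywhere and at least $c$ on $[0,1]$. As $q>\theta$, we get $\mathsf Ej\le-c\theta+C\varepsilon\le-c_\theta$.

Absorbing the logarithm into $\ell$, we have shown that

$$\Phi(0)\le\Phi(r_3)-c_\theta I_f+e. \tag{20}$$

*Step 3: the endpoints.* We have $\xi_0\le1-h-w(0)$ and $\gamma(x-1+h)\ge g(x)$. Lemma 4 then gives

$$\Phi(0)\ge\overline{g(x(t)+w(0))}-(R-G)(t)-2e. \tag{21}$$

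At the other end, $\Phi(r_3)=\overline{u(x(t_*))}-\mathsf EZ(t_*,\xi_{r_3})$, with $u(x)=\mathsf E\gamma(x-\xi_{r_3})$. Since $r_3-r_1\ge t_1/2$, Lemma 3 applies to $u$. For the same reason,

$$|\mathsf EZ(t_*,\xi_{r_3})|\le\sup_z|P_{t_1/2}Z(t_*,\cdot)(z)|\le\ell\sqrt{(t_*+h)/N}\le e.$$

The middle inequality is the martingale bound for a bounded integrand.

It remains to estimate $u(0)$. By the symmetry of $Y$ and the Lipschitz bound on $P_{r_3-r_1}g$,

$$u(0)\le\mathsf E(P_{r_3-r_1}g)(Y_{r_1})+C\,\mathsf Ew(r_2).$$

By Itô's formula, symmetry and (3), the first term equals

$$G(r_3)-\frac14\int_0^{r_1}\mathsf E\big[\pi_{r_3-r}(1-|Y_r|)-\pi_{r_3-r}(1+|Y_r|);\,r<\nu\big]\,d\hat A\ \le\ G(t)-ct_*-cW .$$

By (12) and (19), $\mathsf Ew(r_2)\le h+C(v+\varepsilon K)W+\varepsilon I_b$. Choosing $v$, then $t_0$ and $\theta$, and finally $\varepsilon$ small, we obtain

$$\Phi(r_3)\le G(t)-c(t_*+W)+C_\theta\varepsilon\Delta+e+\ell h .$$

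Combine this with (20) and (21). The term $C_\theta\varepsilon\Delta$ is absorbed by $cW+c_\theta I_f$. By (9), the part of $e$ that involves $t_*$ is absorbed by $ct_*$, at a cost $\ell h$. This proves (16). ∎

We can now treat a productive cycle. Two more facts are needed.

*First, the cycle ends with a substantial impulse.* Let $t'\in[T-s,T-s/2]$ be a multiple of $s/2$. By (7), at least half of the particles have $\omega_i(t_*)<d_0$ and $\omega_i(12)$ below an absolute constant. By Lemma 3 and (12), these particles satisfy

$$-1-\omega_i(12)\le x_i(t')\le d_0+\omega_i(12)+\varepsilon K,$$

so they lie in a fixed bounded interval.

Apply the law of large numbers conditionally at each multiple of $s/2$, uniformly over the following times. At least $c_0N$ of the free positions $x_i(t')+B_i(T)-B_i(t')$ lie in $[1/3,2/3]$, and at least $c_0N$ lie in $[-3,-2]$. This fixes $c_0$ in terms of $s$.

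Since $q(T)\le\theta<c_0$, some particle of the first group has been pushed off the steep side. Therefore

$$A(T)-A(T-s)\ge1/3. \tag{22}$$

By (12), the second group lies in $[1-L,-1]$ at time $T$. So the next cycle does start in (II), and $\Gamma=\overline{g(x(T)+d_0)}$.

*Second, a particle can be at a maximum only after a small impulse.* If one is there at a time $t\in[t_1/2,T]$, then

$$A(t)-A(t-r)\le\ell\sqrt r\qquad(h\le r\le s). \tag{23}$$

To see this, suppose first that it visited a minimum during $[t-r,t]$. Its noise then oscillated by at least $1/2$, so $\ell\sqrt r\ge1$, and (23) follows from (12). Otherwise the Itô–Tanaka formula gives

$$0\le U(x_i(t))-U(x_i(t-r))\le-\varepsilon^2[A(t)-A(t-r)]-\int_{t-r}^tF\,dB_i,$$

and the last integral is at most $\ell\sqrt r$ in absolute value.

Now apply Lemma 5 at time $T$. By (22), the left side of (16) is at least $\Gamma$. If $\Delta(T)\ge N^{-2/5}$, then (12) and (16) give $\Gamma\le R(T)$.

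Otherwise take $r=N^{-2/5}$. By (17) and (22), $A(T)-A(T-r)\ge0.3$. Choose $t''\in[T-r,T]$ with $A(T)-A(t'')=0.2$. By (23), no particle visits a maximum during $[t'',T]$.

A particle in $[1-d_0,1)$ at time $T$ cannot have come from a minimum in so short a time. It would therefore have stayed on the steep side throughout $[t'',T]$, and ended below $0.8+o(1)$. So there is no such particle, and $\Gamma=\overline{g(x(T))}$.

Let $t\in[t_1,T]$ be the last time at which a particle is at a maximum. Then $\Gamma\le\overline{g(x(t))}$. Apply Lemma 5 again, at this $t$. If $\Delta\le s$, then (17) and (23), with $r=\max(\Delta,h)$, give $I\le\ell\sqrt{\Delta+h}$. If $\Delta>s$, the same bound follows from (12). By (16) and (9),

$$\Gamma\le R(t)-c_\theta\Delta+\ell N^{-1/2}(\Delta+h)^{1/4}+\ell h\le R(t)+\ell h .$$

Finally, $R(t)\le R(T)+\ell h$ by (3), (8) and (9). This proves the Proposition, and with it the Theorem. ∎

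Notice how little information the nearly optimal protocols need. At the measurement time $\tau_j$, the controller computes the averages $\overline{(P_{\tau_k-\tau_j}g)(B(\tau_j))}$ for $k\ge j$. These predict the result of flashing now or at each later time. For a given relative accuracy in the gain, their number does not grow with $N$.

The two-point grid in Lemma 1 shows more. In the regime of (iii), one yes-or-no measurement per cycle already gives a gain of the full order $N^{-4/7}$.

To summarize, for sufficiently asymmetric sawtooth potentials, periodic flashing is the optimal open-loop strategy in the high-barrier limit. With feedback and barriers much higher than $N^{4/7}kT$, it is asymptotically optimal to keep the flashes complete and use the measurements only to time them. This beats every open-loop protocol for all large $N$, by the amount (6), in contrast with the instantaneous maximization of Ref. [3].

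Several questions remain open. Our $a_0$ is small and not explicit, so the Theorem is not established for the value $a=1/3$ used in Ref. [3]. We conjecture that it holds for every $a<1/2$. At fixed $V_0$ the upper bound in (5) still holds, but we have not determined the optimal protocol or the order of the gain. It would also be useful to compute $\kappa$, and to find the best constant attainable with a given number of bits per cycle.

---

[1] P. Reimann, Phys. Rep. **361**, 57 (2002).

[2] A. Ajdari and J. Prost, C. R. Acad. Sci. Paris II **315**, 1635 (1992); R. D. Astumian and M. Bier, Phys. Rev. Lett. **72**, 1766 (1994).

[3] F. J. Cao, L. Dinis and J. M. R. Parrondo, Phys. Rev. Lett. **93**, 040603 (2004).

[4] L. Dinis, J. M. R. Parrondo and F. J. Cao, Europhys. Lett. **71**, 536 (2005); M. Feito and F. J. Cao, Phys. Rev. E **74**, 041109 (2006).

[5] E. M. Craig, N. J. Kuwada, B. J. Lopez and H. Linke, Ann. Phys. (Berlin) **17**, 115 (2008).

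[6] M. Feito and F. J. Cao, J. Stat. Mech. P01031 (2009).

[7] F. Roca, J. P. G. Villaluenga and L. Dinis, EPL **107**, 10006 (2014).

[8] M. B. Tarlie and R. D. Astumian, Proc. Natl. Acad. Sci. USA **95**, 2039 (1998).

[9] A. Cecchin, arXiv:2010.11569; P. Cardaliaguet, J. Jackson, N. Mimikos-Stamatopoulos and P. E. Souganidis, arXiv:2312.11373; S. Munoz, arXiv:2607.11062.

[10] T. E. Harris, J. Appl. Probab. **2**, 323 (1965); D. Dürr, S. Goldstein and J. L. Lebowitz, Commun. Pure Appl. Math. **38**, 573 (1985); T. Seppäläinen, Ann. Probab. **33**, 759 (2005).

[11] J. Kim and D. Pollard, Ann. Statist. **18**, 191 (1990).

[12] D. Aldous, *Weak Convergence and the General Theory of Processes* (manuscript, 1981).

[13] P. Friz and N. Victoir, *Multidimensional Stochastic Processes as Rough Paths* (Cambridge University Press, 2010).

[14] D. Siegmund, Ann. Probab. **4**, 914 (1976).
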